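# Second-order error bounds for the truncated weighted SVD basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case $L_2$ error of the weighted SVD approximant, built from $N$ cubature nodes and truncated after $M$ terms. For every continuous positive definite kernel on a compact set, and for $N$ above a threshold quadratic in an effective dimension, a suitable positive rule gives a squared error of at most $\lambda_{M+1}$ plus an explicit eigenvalue tail divided by $N$. When the eigenvalues after $\lambda_{M+1}$ decay algebraically with exponent $\alpha>1$, we determine up to constants how many nodes are needed, for the worst kernel, to reach $(1+\epsilon)\lambda_{M+1}$. The lower bound holds for $2^{-cM^{1-1/\alpha}}\le\epsilon\le c$, with $c=c(\alpha)$. For kernels of Sobolev order $s>n/2$ on $\mathbb R^n$, composite rules of mesh size $h$ and sufficient degree give $\lambda_{M+1}+O(h^{2s})$ for all $M\le N$ at once.

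## Introduction

To recover a function from samples one has to fix two sizes: the number $N$ of samples and the dimension $M$ of the approximation space. For kernel methods the best spaces are spanned by the Mercer eigenfunctions $\varphi_j$, which are seldom available.

The weighted SVD basis $\{u_j\}$ of [1, 2] replaces them with their Nyström approximations, computed from a positive cubature rule. Truncating this basis gives an approximant $\Lambda_M$. Writing $\lambda_j$ for the Mercer eigenvalues and $\tau_M=\sum_{j>M}\lambda_j$, the main estimate of [1, Propositions 3.11 and 3.12] is

$$\|f-\Lambda_Mf\|_{L_2}^2\le\Big(\tau_M+C\sum_{j\le M}\|u_j-\varphi_j\|_{L_2}\Big)\|f\|_\Phi^2 .\tag{1}$$

The first term exceeds the optimal value $\lambda_{M+1}$ (see [3]). The second, which we call the Nyström term, is not estimated in [1].

Several later results bear on this problem. Spectral sparsification [4], in the forms given in [5, 6], implies that $O(d/\epsilon^2)$ nodes give the squared error $(1+\epsilon)\lambda_{M+1}$, where $d=M+\tau_M/\lambda_{M+1}$. This is the best general node count for $\Lambda_M$ that we know of. For random nodes the excess over $\tau_M$ has been bounded by terms of order $N^{-1/2}$ [7], and of order $N^{-1}$ under gap and moment conditions [8]. Bounds by eigenvalue tails are also known for least squares on the exact eigenspaces [9, 10] and for positive quadrature [11].

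We show that the excess error of $\Lambda_M$ can be made *quadratic* in the cubature error, with no gap condition on the eigenvalues. As a result, for every continuous positive definite kernel, every $K\ge8d$ and every $N\ge CdK$, some positive rule with at most $N$ nodes satisfies

$$\|f-\Lambda_Mf\|_{L_2}^2\le\Big(\lambda_{M+1}+\frac CN\sum_{j>K}\lambda_j\Big)\|f\|_\Phi^2 ,$$

with an absolute constant $C$.

Suppose now that, for fixed $\alpha>1$ and $A\ge3^\alpha$,

$$\lambda_j\le A\,\lambda_{M+1}(M/j)^\alpha\qquad\forall j>M.\tag{D}$$

Then the squared error $(1+\epsilon)\lambda_{M+1}$ is reached with $O(\nu(M,\epsilon))$ nodes, where

$$\nu(M,\epsilon)=\begin{cases}M\epsilon^{-2},& M^{-1/2}\le\epsilon\le1,\\ M^2,& M^{-1}\le\epsilon\le M^{-1/2},\\ M^2(M\epsilon)^{-1/\alpha},&0<\epsilon\le M^{-1}.\end{cases}$$

The first line is the known count. We prove that all three lines are optimal when $2^{-cM^{1-1/\alpha}}\le\epsilon\le c$, already for radial kernels on subsets of the real line. We also prove that under (D), for all $N\ge CM^2$, the best possible Nyström term in the Power Function estimate behind (1) has order $\lambda_{M+1}(M^2/N)^\alpha$.

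These lower bounds refer to the worst kernel in the class. For kernels of Matérn type we prove a better estimate, using rules that depend only on the domain, the mesh size and the order of smoothness.

Chapter 1 fixes the notation. Chapter 2 contains the tools on cubature rules, which lead to the error bounds of Chapter 3. Chapter 4 constructs the extremal kernels, and Chapter 5 lists what remains open.

## 1. Weighted SVD bases

This chapter recalls the objects of [1] in operator form.

Let $\Omega\subset\mathbb R^n$ be compact with $|\Omega|>0$, and let $\Phi$ be continuous, symmetric and strictly positive definite on $\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the native space $\mathcal N$, and use the subscript $2$ for $L_2(\Omega)$.

The operator $Tf=\int_\Omega\Phi(\cdot,y)f(y)\,dy$ satisfies $(Tf,g)=(f,g)_2$ and has trace $\int_\Omega\Phi(x,x)\,dx$. Its positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ form an infinite sequence, since the translates of $\Phi$ are linearly independent. We take the eigenfunctions $\varphi_j$ orthonormal in $\mathcal N$ and put $V_L=\operatorname{span}\{\varphi_1,\dots,\varphi_L\}$. Orthogonal complements are taken in $\mathcal N$. The spaces $V_L$ and $V_L^\perp$ are also orthogonal in $L_2(\Omega)$.

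A *rule* consists of distinct nodes $x_1,\dots,x_N\in\Omega$ and positive weights $w_i$ with sum $|\Omega|$. It defines

$$(f,g)_w=\sum_iw_if(x_i)g(x_i),\qquad T_wf=\sum_iw_if(x_i)\Phi(\cdot,x_i),$$

so that $(T_wf,g)=(f,g)_w$. The weighted SVD basis consists of orthonormal eigenfunctions $u_1,\dots,u_N$ of $T_w$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_N^2>0$. For $M\le N$, the weighted least-squares approximant $\Lambda_M$ is the orthogonal projection onto $U_M=\operatorname{span}\{u_1,\dots,u_M\}$. If there are multiple eigenvalues, our statements hold for every choice of the basis.

**Definition 1.1.** The worst-case error and the $L_2$ norm of the Power Function of $\Lambda_M$ are given by

$$e_M=\sup_{\|f\|\le1}\|f-\Lambda_Mf\|_2=\sup_{f\perp U_M,\ \|f\|\le1}\|f\|_2,$$

$$p_M^2=\int_\Omega\Big(\Phi(x,x)-\sum_{j\le M}u_j(x)^2\Big)dx=\tau_0-\sum_{j\le M}\|u_j\|_2^2 .$$

Always $e_M^2\ge\lambda_{M+1}$ and $p_M^2\ge\tau_M$ [3]. Estimate (1) is obtained in [1] by combining $e_M\le p_M$ with a bound on $p_M$.

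We will use Richter's theorem [12]. Given a finite measure and a $D$-dimensional space of integrable functions, it provides at most $D$ nodes with positive weights that integrate the space exactly.

## 2. General cubature rules

We first relate the error of $\Lambda_M$ to the accuracy of a given rule. Then we show how to obtain accurate rules with few nodes.

### 2.1 First- and second-order estimates

The first estimate is the standard argument behind the count $d/\epsilon^2$.

**Proposition 2.1 (First order).** *Let $\lambda=\lambda_{M+1}$ and $\delta\le1/4$. If*
$$\big|\|f\|_w^2-\|f\|_2^2\big|\le\delta\big(\|f\|_2^2+\lambda\|f\|^2\big)\qquad\forall f\in\mathcal N,$$
*then $N>M$ and $e_M^2\le(1+6\delta)\lambda$.*

**Proof.** The form $(\cdot,\cdot)_w$ is positive definite on $V_{M+1}$, so $N>M$. On $V_M^\perp$ we have $\|f\|_w^2\le(1+2\delta)\lambda\|f\|^2$, and by the min-max principle the same holds on $U_M^\perp$. Hence $(1-\delta)\|f\|_2^2\le(1+3\delta)\lambda\|f\|^2$ on $U_M^\perp$. ∎

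In the next estimate the error on mixed products has size $\beta$, but only $\beta^2$ appears in the conclusion.

**Proposition 2.2 (Second order).** *Let $0\le m\le N$ and $\lambda=\lambda_{m+1}$. Let $\lambda_{L+1}\le\lambda/4$ and $0\le\beta\le\sqrt\lambda$. Suppose that for all $v\in V_L$ and $z\in V_L^\perp$:*

- *(a) $\big|\|v\|_w-\|v\|_2\big|\le\beta^2\lambda^{-1/2}\|v\|$,*
- *(b) $|(v,z)_w|\le\beta\|v\|_2\|z\|$,*
- *(c) $\|z\|_w^2\le\frac\lambda4\|z\|^2$.*

*Then $e_m^2\le\lambda+160\beta^2$. If $m<N$, then also $\|u_{m+1}\|_2^2\ge\lambda-160\beta^2$.*

**Proof.** Replacing $\Phi$ by $\Phi/\lambda$ and $\beta$ by $\beta/\sqrt\lambda$, we may assume $\lambda=1$. We write every function as $f=v+z$ with $v\in V_L$ and $z\in V_L^\perp$.

If $f\perp V_m$ and $\|f\|=1$, then $\|v\|_2\le\|v\|$. Using $2\beta\|v\|\|z\|\le\frac43\beta^2\|v\|^2+\frac34\|z\|^2$ we get

$$\|f\|_w^2\le(1+\beta^2)^2\|v\|^2+2\beta\|v\|\|z\|+\tfrac14\|z\|^2\le1+5\beta^2=:\mu .$$

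By the min-max principle, $0\le\mu-T_w\le\mu$ on the invariant subspace $U_m^\perp$.

Now let $f\perp U_m$ and $\|f\|=1$, and put $\rho=(\mu-\|f\|_w^2)^{1/2}$. Then $\|(\mu-T_w)f\|\le\sqrt\mu\,\rho$. Moreover $\|v\|_w\le\sqrt6+\frac12<3$, and so $\|v\|_2\le4$ by (a). It follows that

$$\|v\|_2^2\le\|v\|_w^2+7\beta^2,\qquad\|v\|_w^2\le\|v\|_2^2+7\beta^2,\qquad|(v,z)_w|\le4\beta\|z\|.\tag{2}$$

Taking the inner product of $(\mu-T_w)f$ with $z$ gives

$$\mu\|z\|^2-\|z\|_w^2-(v,z)_w\le\sqrt\mu\,\rho\|z\| .$$

Since $\mu\ge1$, this implies $\|z\|\le\frac43(\rho+4\beta)$. Therefore

$$\begin{aligned}\|f\|_2^2=\|v\|_2^2+\|z\|_2^2&\le\|f\|_w^2+7\beta^2+8\beta\|z\|+\tfrac14\|z\|^2\\&\le\mu+7\beta^2-\tfrac59\rho^2+\tfrac{128}9\beta\rho+\tfrac{448}9\beta^2 .\end{aligned}$$

The maximum of the right-hand side over $\rho$ is at most $1+153\beta^2$.

For the second claim we may assume $\beta^2\le1/8$. Condition (a) on $V_{m+1}$ gives $\sigma_{m+1}^2\ge1-2\beta^2\ge3/4$. For $f=u_{m+1}$ we have

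$$\sigma_{m+1}^2\|z\|^2=(f,z)_w\le4\beta\|z\|+\tfrac14\|z\|^2 .$$

Hence $\|z\|\le8\beta$ and $(f,z)_w\le48\beta^2$. By (2),

$$\|f\|_2^2\ge\|f-z\|_w^2-7\beta^2\ge\sigma_{m+1}^2-2(f,z)_w-7\beta^2\ge1-105\beta^2 .\qquad∎$$

### 2.2 Compression of a rule

We need a sparsification result that preserves exactness and depends on a trace in place of a dimension. Both features are known separately. Linear constraints are treated by Lau, Wang and Zhou [13], following the partial colouring method of Reis and Rothvoss [14], and variationally by Friedland [15]. The trace appears in [6, 10], and the weighted barrier below is the one of [10]. We include a proof that combines these ideas.

**Proposition 2.3 (Compression).** *Let $y$ be a continuous map from $\Omega$ into a real Hilbert space. Suppose that $S=\int_\Omega y\otimes y\,dx$ satisfies $S\le I$ and $0<\operatorname{tr}S\le d$. Let $\mathcal F\subset C(\Omega)$ have dimension at most $D$, where $D\ge1$, and let $C_0=3200$. If $N\ge C_0^2(d+D)$, there is a rule with at most $N$ nodes, exact on $\mathcal F$, such that*

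$$\Big\|\sum_iw_i\,y(x_i)\otimes y(x_i)-S\Big\|\le C_0\sqrt{d/N}.$$

**Proof.** Add the functions $1$ and $\|y(\cdot)\|^2$ to $\mathcal F$. Its dimension remains at most $N/8$. Split $\Omega$ into finitely many small Borel sets and apply Richter's theorem on each. By uniform continuity we obtain a finite rule, exact on $\mathcal F$, whose operator is within $\sqrt{d/N}$ of $S$.

Suppose that a rule with $k>N$ nodes is exact on $\mathcal F$ and that $B=\sum_iy_iy_i^T$ has norm at most $2$, where $y_i=\sqrt{w_i}\,y(x_i)$. We show how to remove a quarter of its nodes. We work in the span of the $y_i$, where $B$ is invertible and $\operatorname{tr}B\le d$.

Let $\mathcal Q$ be the set of $h\in[-1,1]^k$ such that $\sum_ih_iw_if(x_i)=0$ for all $f\in\mathcal F$. Put

$$X=\sum_ih_iy_iy_i^T,\qquad R_\pm=(t\mp X)^{-1},\qquad\gamma=\frac{400}k\sqrt{d/k}.$$

On the set $\{h\in\mathcal Q,\ t>\|X\|\}$ consider

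$$\Psi(t,h)=t+\frac1k\operatorname{tr}B(R_++R_-)-\gamma\sum_ih_i^2 .$$

This function tends to infinity as $t-\|X\|\to0$ or $t\to\infty$, so it has a minimizer $(t,h)$. Comparison with the point $(\sqrt{2d/k},0)$ gives

$$\|X\|<t\le2\sqrt{2d/k}+\gamma k\le403\sqrt{d/k}.$$

Stationarity in $t$ gives $\operatorname{tr}B(R_+^2+R_-^2)=k$. Let

$$a_i=\sum_\pm y_i^TR_\pm y_i,\qquad b_i=\sum_\pm y_i^TR_\pm BR_\pm y_i .$$

Then $\sum_i a_i\le\sqrt{2dk}$ by the Cauchy–Schwarz inequality, and $\sum_i b_i\le\|B\|k\le2k$.

Assume that $|h_i|<1$ for at least $k/2$ indices. By Markov's inequality, a set $\mathcal I$ of at least $k/4$ of them satisfies $a_i\le8\sqrt{2d/k}$ and $b_i\le16$. Let $H$ be the Hessian in $h$ of the trace term of $\Psi$. Its quadratic form at $\zeta$ is

$$\frac2k\sum_\pm\operatorname{tr}(BR_\pm ZR_\pm ZR_\pm)\ge0,\qquad Z=\sum_i\zeta_iy_iy_i^T .$$

In particular $H_{ii}\le2a_ib_i/k<\gamma$ for $i\in\mathcal I$. The vectors supported on $\mathcal I$ that satisfy the linear constraints form a space of dimension at least $|\mathcal I|/2$. The trace of $H$ on this space is less than $\gamma|\mathcal I|$, so it contains a unit vector with $\zeta^TH\zeta<2\gamma$. The second derivative of $\Psi$ along $\zeta$ is then negative, which contradicts minimality.

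Thus at least half of the $h_i$ equal $\pm1$. One of the two sets of weights $w_i(1+h_i)$ and $w_i(1-h_i)$ therefore has at most $3k/4$ nonzero entries. It is exact on $\mathcal F$, and its operator differs from $B$ by at most $403\sqrt{d/k}$.

We repeat this step until at most $N$ nodes remain. At every stage the accumulated error is at most

$$\Big(1+\frac{403}{1-\sqrt{3/4}}\Big)\sqrt{d/N}\le C_0\sqrt{d/N}\le1,$$

so the condition $\|B\|\le2$ persists. ∎

## 3. Error bounds

We now choose rules to which Proposition 2.2 applies, first for an arbitrary kernel and then for kernels of finite smoothness.

### 3.1 General kernels

**Theorem 3.1 (General kernels).** *There is an absolute constant $C_1$ with the following property. Let $M\ge1$ and $d=M+\tau_M/\lambda_{M+1}$. For all integers $K\ge8d$ and $N\ge C_1dK$ there is a rule with more than $M$ and at most $N$ nodes such that, for every $m\le M$,*

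$$e_m^2\le\lambda_{m+1}+C_1\frac{\tau_K}N,\qquad p_m^2\le\tau_m+C_1\frac{m\,\tau_K}N .$$

**Proof.** Put $\lambda=\lambda_{M+1}$ and let $L$ be the number of eigenvalues larger than $\lambda/8$. Then $M<L\le8d\le K$. The number $\kappa=\tau_K/d$ satisfies

$$\lambda_{2K+1}\le\tau_K/K\le\kappa\le\lambda .$$

Let $\Delta$ be the operator equal to $T$ on $V_L$, to $\lambda I$ on $V_{2K}\cap V_L^\perp$ and to $\kappa I$ on $V_{2K}^\perp$. For $y(x)=\Delta^{-1/2}\Phi(\cdot,x)$ we have $S=\Delta^{-1}T\le I$ and

$$\operatorname{tr}S\le L+\tau_M/\lambda+\tau_K/\kappa\le10d .$$

Let $\mathcal F$ be spanned by the products $\varphi_i\varphi_j$ with $i\le L$ and $j\le2K$. Its dimension is at most $16dK$. If $C_1$ is large enough, Proposition 2.3 gives a rule, exact on $\mathcal F$, such that

$$|(f,g)_w-(f,g)_2|\le\delta\|\Delta^{1/2}f\|\,\|\Delta^{1/2}g\|,\qquad\delta=C_0\sqrt{10d/N}\le\tfrac18 .$$

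Let $v\in V_L$ and $z\in V_L^\perp$. By exactness $\|v\|_w=\|v\|_2$, so the rule has at least $L$ nodes. Again by exactness, only the component of $z$ in $V_{2K}^\perp$ contributes to $(v,z)_w$. Hence

$$|(v,z)_w|\le\delta\sqrt\kappa\,\|v\|_2\|z\|,\qquad\|z\|_w^2\le\big(\tfrac18+\delta\big)\lambda\|z\|^2\le\tfrac\lambda4\|z\|^2 .$$

Proposition 2.2 thus applies for every $m\le M$, with $\beta^2=\delta^2\kappa=10C_0^2\tau_K/N$. This gives the bound on $e_m$. The bound on $p_m$ follows from $p_m^2-\tau_m=\sum_{j\le m}(\lambda_j-\|u_j\|_2^2)$. ∎

**Corollary 3.2 (Algebraic decay).** *Assume (D). There is $C=C(\alpha,A)$ such that:*

1. *for every $N\ge CM^2$, some rule with at most $N$ nodes satisfies*
$$e_M^2\le\lambda_{M+1}\Big(1+\frac CM\Big(\frac{M^2}N\Big)^\alpha\Big),\qquad p_M^2\le\tau_M+C\lambda_{M+1}\Big(\frac{M^2}N\Big)^\alpha ;$$
2. *for every $0<\epsilon\le1$, some rule with at most $C\nu(M,\epsilon)$ nodes satisfies $e_M^2\le(1+\epsilon)\lambda_{M+1}$.*

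**Proof.** By (D),
$$\tau_K\le\frac A{\alpha-1}\lambda_{M+1}M^\alpha K^{1-\alpha}\qquad\text{for }K\ge M.$$
In particular $M\le d\le CM$. The first claim is Theorem 3.1 with $K=\lfloor N/(C_1d)\rfloor$.

For $\epsilon\le M^{-1/2}$, the second claim follows by taking $N$ to be a large multiple of $M^2\max\{1,(M\epsilon)^{-1/\alpha}\}$. For larger $\epsilon$, apply Proposition 2.3 to $y(x)=(T+\lambda_{M+1})^{-1/2}\Phi(\cdot,x)$, for which $\operatorname{tr}S\le d$. With $O(d/\epsilon^2)$ nodes we obtain the hypothesis of Proposition 2.1 for $\delta=\epsilon/6$. ∎

### 3.2 Kernels of finite smoothness

The rule of Theorem 3.1 depends on the eigenfunctions. This can be avoided when $\Phi(x,y)=\psi(x-y)$, where $\psi$ is continuous and integrable on $\mathbb R^n$ and

$$0<\widehat\psi(\omega)\le a(1+|\omega|^2)^{-s},\qquad s>n/2.\tag{3}$$

The Matérn kernels are of this form.

For $0<h\le1$, we call a rule *$h$-composite* if

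$$\sum_{x_i\in Q}w_iq(x_i)=\int_{\Omega\cap Q}q\,dx$$

for every half-open cube $Q$ of the grid $h\mathbb Z^n$ and every polynomial $q$ of degree at most $2\lceil2s\rceil$. By Richter's theorem such rules exist with $N=O(h^{-n})$ nodes.

The next proof uses the doubled smoothness of the range of $T$, as in Schaback's improved interpolation estimates [16].

**Theorem 3.3 (Finite smoothness).** *Assume (3). There is $C=C(n,s,a)$ such that every $h$-composite rule satisfies, for all $M\le N$,*

$$e_M^2\le\lambda_{M+1}+Ch^{2s},\qquad p_M^2\le\tau_M+CMh^{2s}.$$

**Proof.** Every $f\in\mathcal N$ has an extension with $H^s(\mathbb R^n)$ norm at most $C\|f\|$ [17, Chapter 10]. If $f=Tg$, then by (3) the extension $\psi*(g1_\Omega)$ has $H^{2s}(\mathbb R^n)$ norm at most $C\|g\|_2$.

For $r\in\{s,2s\}$, the Bramble–Hilbert lemma [18] and the Sobolev embedding give on each cube a polynomial $q$ of degree less than $\lceil r\rceil$ with

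$$\|f-q\|_{L_\infty(Q)}\le Ch^{r-n/2}|f|_{H^r(Q)} .$$

Both the rule and the Lebesgue measure give mass at most $h^n$ to $\Omega\cap Q$. Summing over the cubes, we find $\eta=Ch^s$ and piecewise polynomials $q$ such that, for both $*=2$ and $*=w$,

$$\|f-q\|_*\le\eta\|f\|\quad\text{if }f\in\mathcal N,\qquad\|f-q\|_*\le\eta^2\|g\|_2\quad\text{if }f=Tg.\tag{4}$$

The rule is exact on products of two such piecewise polynomials. In particular $\big|\|f\|_w-\|f\|_2\big|\le2\eta\|f\|$ on $\mathcal N$.

It suffices to prove that $e_m^2\le\lambda_{m+1}+10^4\eta^2$ for $m\le N$, and that $\|u_{m+1}\|_2^2\ge\lambda_{m+1}-10^4\eta^2$ for $m<N$. Dividing $\Phi$ and $\eta^2$ by $\lambda_{m+1}$ preserves (4), so we assume $\lambda_{m+1}=1$.

If $\eta\ge1/100$, the second inequality is trivial. The first follows because the min-max principle gives $e_m\le1+4\eta$.

Let $\eta<1/100$, and let $L$ be the number of eigenvalues larger than $1/16$. For $z\in V_L^\perp$ we have $\|z\|_*\le\|z\|/2$, which gives (c). Every $v\in V_L$ equals $Tg$ with $\|g\|_2\le4\|v\|\le16\|v\|_2$. Let $q$ approximate $v$ as in the second part of (4), and let $q'$ approximate $z$ as in the first. Then $\big|\|v\|_w-\|v\|_2\big|\le8\eta^2\|v\|$, and

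$$\begin{aligned}|(v,z)_*-(q,q')_*|&\le\|v-q\|_*\|z\|_*+\|q\|_*\|z-q'\|_*\\&\le(8\eta^2+\eta+16\eta^3)\|v\|_2\|z\| .\end{aligned}$$

Since $(v,z)_2=0$ and $(q,q')_w=(q,q')_2$, conditions (a) and (b) hold with $\beta=3\eta$. Proposition 2.2 concludes the proof. ∎

**Remark 3.4.** If also $\lambda_{M+1}\ge cM^{-2s/n}$, as for Matérn kernels on Lipschitz domains, then $O(M\epsilon^{-n/(2s)})$ nodes give $e_M^2\le(1+\epsilon)\lambda_{M+1}$ for $0<\epsilon\le1$. The next chapter shows that eigenvalue decay alone cannot give this count.

## 4. Lower bounds

In this chapter we show that Corollary 3.2 is sharp. The examples are built on finite groups and then transferred to radial kernels.

### 4.1 Finite models

A *model* is a finite family of Euclidean vectors $\{k_s\}_{s\in\Gamma}$ with Gram matrix

$$(k_s,k_t)=\sum_{l=1}^r\mu_l\operatorname{Re}\big(\zeta_l(s)\overline{\zeta_l(t)}\big),\qquad\mu_l>0,\quad|\zeta_l(s)|=1 .$$

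We put $T=|\Gamma|^{-1}\sum_sk_sk_s^T$ and denote its eigenvalues by $\lambda_j$. For nonnegative weights $w\ne0$ we put $T_w=\sum_sw_sk_sk_s^T$.

A *leading subspace* $U$ is the span of $M$ orthonormal eigenvectors for the $M$ largest eigenvalues $\sigma_1^2\ge\dots\ge\sigma_M^2$ of $T_w$. The ambient space may be any finite-dimensional Euclidean space containing the $k_s$, and zero eigenvalues are allowed. With $P_U$ the orthogonal projection onto $U$, we write $e^2(U)$ for the norm and $p^2(U)$ for the trace of $(I-P_U)T(I-P_U)$.

**Proposition 4.1 (Radial realization).** *Suppose that a model has $\lambda_{M+1}>0$ and*

$$\lambda_j\le\lambda_{M+1}\big(5M/(2j)\big)^\alpha\qquad\forall j>M.\tag{5}$$

*Suppose that $e^2(U)>(1+\epsilon)\lambda_{M+1}$ for all leading subspaces of all weights with at most $N$ nonzero entries. Then there are a smooth, radial, strictly positive definite kernel on $\mathbb R$ and a finite union of intervals $\Omega$, satisfying (D) with $A=3^\alpha$, for which every rule with at least $M$ and at most $N$ nodes has $e_M^2>(1+\epsilon)\lambda_{M+1}$. The same holds for the inequality $p^2>\tau_M+\epsilon\lambda_{M+1}$.*

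**Proof.** We may take $k_s=(\sqrt{\mu_l}\,\zeta_l(s))_l\in\mathbb C^r=\mathbb R^{2r}$. Choose rationally independent $\omega_1,\dots,\omega_r$ and put $k(x)=(\sqrt{\mu_l}\,e^{i\omega_lx})_l$. Given $\delta>0$, Kronecker's theorem provides disjoint closed intervals $I_s$ of equal length on which $|k(x)-k_s|\le\delta$. Let

$$\Omega=\bigcup_sI_s,\qquad\Phi(x,y)=\sum_l\mu_l\cos\big(\omega_l|x-y|\big)+\eta^2e^{-|x-y|^2},\qquad0<\eta\le\delta .$$

This kernel is strictly positive definite. Its translates can be identified isometrically with the vectors $(k(x),\eta G_x)$, where the $G_x$ are the unit-norm translates of the Gaussian. For $x\in I_s$ this vector is within $2\delta$ of $(k_s,0)$.

We divide the measure and the weights by $|\Omega|$, which does not affect the claims. As $\delta\to0$, the integral operator then converges to $T$ in trace norm. By (5), condition (D) holds for $j\le4r$ when $\delta$ is small. For $j>4r$, the $j$-th eigenvalue is at most $\eta^2$ times the $(j-2r)$-th eigenvalue of the Gaussian on $\Omega$. The latter decays faster than any power, as one sees by truncating the Taylor series. So (D) holds for all $j$ if $\eta$ is chosen small after $\Omega$.

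Suppose that along a sequence $\delta\to0$ there are rules violating the conclusion. For each of them, the translates at the nodes span together with $\mathbb R^{2r}$ a space of dimension at most $2r+N$. We embed it isometrically in $\mathbb R^{2r+N}$, fixing $\mathbb R^{2r}$. Along a subsequence the spaces $U_M$ converge to some $U$, and the total weights of the intervals $I_s$ converge to a probability vector $w$ with at most $N$ nonzero entries.

The limit $U$ maximizes $\operatorname{tr}(T_wP_U)$ among subspaces of dimension $M$, so it is leading. It violates the assumed strict inequality, a contradiction. ∎

### 4.2 The worst-case error

Let $M\ge8$ and let $m$ be the power of two in $(M/8,M/4]$. Let $\ell\ge0$, and let $m_1,\dots,m_\ell\ge2$ be powers of two such that

$$\sum_{i=1}^\ell m_i\le\frac M2,\qquad\theta:=\sum_{i=1}^\ell(m_i-1)m_i^{-\alpha}\le\frac1{16}.\tag{6}$$

Let $G=G_0\times G_1\times\cdots$ be a finite product of groups of the form $\{\pm1\}^r$. The orders of $G_0,\dots,G_{\ell+1}$ are $m,m_1,\dots,m_\ell,m$. The remaining factors have order two, and their number is chosen so that $1+\sum_i(|G_i|-1)=M$. All characters of $G$ take the values $\pm1$.

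The $M$ characters that depend on at most one factor are called *principal* and receive the weight $\kappa_\chi=1$. A non-principal character whose last active factor is $G_i$, with $1\le i\le\ell$, receives the weight $\kappa_\chi=(m_1\cdots m_i)^{-\alpha}$. The other characters are discarded. Let $E$ be the Euclidean space of functions on $G$ with orthonormal basis $\{\sqrt{\kappa_\chi}\,\chi\}$ and norm $|\cdot|$. Let $F\subset E$ be the span of the principal characters.

The following estimate uses a decomposition similar to the backward shifts that solve Gleason's problem in spaces of analytic functions.

**Proposition 4.2.** *Suppose that nonnegative weights on $G$ satisfy $\|f\|_w\le|f|$ for all $f\in E$. Then*

$$\|c+\xi\|_w^2\le c^2+\tfrac1{16}|\xi|^2\qquad\forall c\in\mathbb R,\ \xi\in F^\perp .$$

**Proof.** If $\ell=0$, then $\xi=0$ and the claim is clear. Otherwise write $\xi=\sum_aa\,\xi_a$. Here $a$ runs over the nontrivial characters of $G_1,\dots,G_\ell$, and if $a$ belongs to $G_i$, then $\xi_a$ depends only on $G_0,\dots,G_{i-1}$. Thus $\xi_a\in E$, $\xi_a\perp a$ and $|\xi_a|^2\le m_i^{-\alpha}|a\xi_a|^2$.

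The numbers $\pi_a=m_i^{-\alpha}/\theta$ have sum one. Since $a^2=1$,

$$c+\xi=\sum_a\pi_a\,a\,(ca+\xi_a/\pi_a).$$

Jensen's inequality, applied at each point of $G$, gives

$$\|c+\xi\|_w^2\le\sum_a\pi_a\|ca+\xi_a/\pi_a\|_w^2\le c^2+\sum_a\frac{|\xi_a|^2}{\pi_a}\le c^2+\theta|\xi|^2 .\qquad∎$$

The model consists of two weakly coupled copies of $E$. Its ambient space is $E\oplus E\oplus Z$, with $Z$ arbitrary. Let $P$ and $P'$ be the orthogonal projections onto $\{(f,f,0):f\in F\}$ and $\{(f,-f,0):f\in F\}$. Let $k_s\in E$ represent evaluation at $s\in G$. For $g>0$ put

$$k^0_{s,+}=\sqrt2\,(k_s,0,0),\qquad k^0_{s,-}=\sqrt2\,(0,k_s,0),\qquad k_{s,t}=(I+gP)^{1/2}k^0_{s,t}.$$

This is a model on $G\times\{\pm1\}$, because

$$(k_{s,t},k_{s',t'})=(1+tt')\sum_\chi\kappa_\chi\chi(s)\chi(s')+g\sum_{\chi\text{ principal}}\chi(s)\chi(s').$$

The operator $T$ equals $1+g$ on the range of $P$ and $1$ on the range of $P'$. Its other nonzero eigenvalues are the non-principal weights, each taken twice. So $\lambda_{M+1}=1$. The index of a nonzero eigenvalue $\kappa\le1$ is at most $2M+2m\kappa^{-1/\alpha}\le\frac52M\kappa^{-1/\alpha}$, and therefore (5) holds.

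**Proposition 4.3.** *Let $g\le1/1800$ and $\Pi=m_1\cdots m_\ell$. Put $b=(200g)^2$ if $\ell=0$, and $b=900g$ otherwise. If weights with $N$ nonzero entries have a leading subspace with $e^2(U)\le1+g/10$, then*

$$N\ge\frac{m^2\,\Pi}{1+4mb\,\Pi^\alpha}.$$

**Proof.** *Step 1: the position of $U$.* Let $Y$ be the intersection of $U^\perp$ with the range of $P+P'$. For $f\in Y$ we have $|f|^2+g|Pf|^2\le(1+g/10)|f|^2$, that is, $|Pf|\le|P'f|/3$. Hence $P'$ is injective on $Y$. Since $\dim Y\ge M$, it maps $Y$ onto the range of $P'$.

Given $v\in U$, choose $f\in Y$ with $P'f=P'v$. From $0=(v,f)=|P'v|^2+(Pv,Pf)$ we get

$$|P'v|\le\tfrac13|Pv|\qquad\forall v\in U.\tag{7}$$

The operator $T_w^0$ built from the vectors $k^0_{s,t}$ has the form $T_+\oplus T_-\oplus0$, where $(T_\pm f,f)=2\sum_sw_{s,\pm}f(s)^2$. Scale the weights so that $\|T_w^0\|=1$. Then $\|T_w-T_w^0\|\le g$.

Proposition 4.2 with $c=0$ shows that $(T_w^0v,v)\le|v|^2/16$ on the kernel of $P+P'$. Hence $(T_w^0v,v)^{1/2}\le|(P+P')v|+|v|/4$ for all $v$. Together with (7) this gives

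$$v\in U,\quad(T_w^0v,v)\ge\tfrac9{16}|v|^2\quad\Longrightarrow\quad|Pv|^2\ge\tfrac9{40}|v|^2.\tag{8}$$

*Step 2: the leading eigenvalues are almost equal.* Let $u\in U$ be a unit eigenvector for $\sigma_1^2\ge1-g$. Then $(T_w^0u,u)\ge1-2g$, so (8) applies to $u$.

The isometry $J(f_+,f_-,z)=(f_+,-f_-,z)$ commutes with $T_w^0$. Hence $|(T_w-\sigma_1^2)Ju|\le2g$, and projecting onto $U^\perp$ gives

$$(\sigma_1^2-\sigma_M^2)\operatorname{dist}(Ju,U)\le2g .$$

The function $v\mapsto|P'v|-|Pv|/3$ is $\frac43$-Lipschitz, and it is nonpositive on $U$. Since $J$ exchanges $P$ and $P'$, its value at $Ju$ is at least $\frac89|Pu|>\frac13$. So $\operatorname{dist}(Ju,U)\ge1/4$ and $\sigma_M^2\ge1-9g$. It follows that

$$(T_w^0v,v)\ge(1-10g)|v|^2\qquad\forall v\in U.\tag{9}$$

*Step 3: restriction to one copy.* For $v=(v_+,v_-,z)\in U$, let $f$ be the component of $v_+$ in $F$. By (7), (8) and (9),

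$$|f|\ge\frac{|Pv|-|P'v|}{\sqrt2}\ge\frac{|v|}{\sqrt{20}} .$$

Thus $v\mapsto f$ is a bijection from $U$ to $F$. Let $R=I-T_+$, so that $0\le R\le I$. By (9), for every $f\in F$ there is $\xi\in F^\perp$ with

$$(R(f+\xi),f+\xi)\le200g|f|^2.\tag{10}$$

Put $\widehat w(\chi)=2\sum_sw_{s,+}\chi(s)$ and $W=\widehat w(1)$. Every principal character satisfies $(R\chi,\chi)=1-W$.

Take $f=1$ in (10). By Proposition 4.2 the left-hand side is at least $\frac{15}{16}|\xi|^2$. Therefore

$$1-W=(R1,1)\le400g+2|\xi|^2\le900g .$$

So $W\ge1/2$, and $|R\chi|^2\le(R\chi,\chi)\le900g$ for every principal $\chi$. If $\ell=0$, then $E=F$ and (10) gives $\|R\|\le200g$. In both cases $|R\chi|^2\le b$.

*Step 4: counting the nodes.* Let $\chi$ be a character of $G_{\ell+1}$ and $\chi'$ a character of $G_0\times\dots\times G_\ell$, not both trivial. Then $\kappa_{\chi'}\ge\Pi^{-\alpha}$ and

$$(R\chi,\sqrt{\kappa_{\chi'}}\,\chi')=-\sqrt{\kappa_{\chi'}}\,\widehat w(\chi\chi').$$

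The products $\chi\chi'$ run through the nontrivial characters of $G'=G_0\times\dots\times G_{\ell+1}$, a group of order $m^2\Pi$. The image of the weights $2w_{s,+}$ on $G'$ has mass $W$ and at most $N$ atoms. Bessel's inequality, Parseval's identity and the Cauchy–Schwarz inequality give

$$mb\,\Pi^\alpha\ge\sum_{\chi\chi'\ne1}\widehat w(\chi\chi')^2\ge W^2\Big(\frac{m^2\Pi}N-1\Big).$$

Since $W\ge1/2$, this proves the claim. ∎

**Theorem 4.4 (Optimal number of nodes).** *For every $\alpha>1$ there are $c,c'>0$ with the following property. Let*

$$2^{-cM^{1-1/\alpha}}\le\epsilon\le c .$$

*Then there are a smooth, radial, strictly positive definite kernel on $\mathbb R$ and a finite union of intervals, satisfying (D) with $A=3^\alpha$, such that every rule with $e_M^2\le(1+\epsilon)\lambda_{M+1}$ has at least $c'\nu(M,\epsilon)$ nodes.*

**Proof.** Take $c=\min\{2^{-\alpha-4},1/18000\}$ and $g=10\epsilon$. The range of $\epsilon$ is empty unless $M\ge2^{\alpha+4}$. By Proposition 4.1 it suffices to prove the bound for one of the models above.

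If $\epsilon\ge1/M$, take $\ell=0$. Proposition 4.3 gives $N\ge c'\min\{M^2,M\epsilon^{-2}\}$.

If $\epsilon<1/M$, put

$$k=\Big\lfloor\frac1\alpha\log_2\frac1{M\epsilon}\Big\rfloor\le cM^{1-1/\alpha},\qquad r=\Big\lfloor\frac1\alpha\log_2M\Big\rfloor\ge1 .$$

Write $k=qr+j$ with $0\le j<r$. Take $q$ factors with $m_i=2^r$, and add one factor of order $2^j$ if $2^{j(1-\alpha)}\le1/32$. Then $\ell\le k$, and

$$\sum_im_i\le kM^{1/\alpha}\le\frac M2,\qquad\theta\le k\,2^{\alpha-1}M^{1/\alpha-1}+\frac1{32}\le\frac1{16}.$$

So (6) holds. Moreover

$$2^{-1-5/(\alpha-1)}(M\epsilon)^{-1/\alpha}\le\Pi\le(M\epsilon)^{-1/\alpha}.$$

Since $b\le900g$ for every $\ell$, we have $4mb\,\Pi^\alpha\le9000$. Proposition 4.3 gives $N\ge c'M^2(M\epsilon)^{-1/\alpha}$. ∎

### 4.3 The Power Function

For the quantity $p_M$ estimated in [1], the lower bound holds at every accuracy.

**Theorem 4.5 (Optimal Nyström term).** *Let $\alpha>1$, $M\ge1$ and $N\ge M^2$. There are a smooth, radial, strictly positive definite kernel on $\mathbb R$ and a finite union of intervals, satisfying (D) with $A=3^\alpha$, such that every rule with at least $M$ and at most $N$ nodes has*

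$$p_M^2>\tau_M+\frac{\lambda_{M+1}}{144}\Big(\frac{M^2}{8N}\Big)^\alpha .$$

**Proof.** Let $G=\{\pm1\}^r$ have order $K\in[4N/M,8N/M)$, and let $\kappa=\frac12(M/K)^\alpha$. Give one nontrivial character of $G$ the weight $\kappa_\chi=1/2$ and all the other nontrivial ones the weight $\kappa$. With orthonormal vectors $f_j$ and $f_\chi$, put

$$k_{j,s}=\sqrt M\,f_j+\sum_{\chi\ne1}\sqrt{\kappa_\chi}\,\chi(s)f_\chi,\qquad(j,s)\in\mathbb Z_M\times G .$$

This is a model, since $M\delta_{jj'}=\sum_{l\in\mathbb Z_M}e^{2\pi il(j-j')/M}$. We have $Tf_j=f_j$ and $Tf_\chi=\kappa_\chi f_\chi$. So $\lambda_{M+1}=1/2$, and (5) holds because $T$ has rank at most $2K$.

Let $U$ be leading for weights with at most $N$ nonzero entries. Put $\delta_j=\operatorname{dist}(f_j,U)$ and $\Sigma=\sum_j\delta_j^2$. The trace of $P_U$ on the orthogonal complement of the $f_j$ equals $\Sigma$. Hence $p^2(U)-\tau_M\ge\Sigma/2$, and by Proposition 4.1 it suffices to show $\Sigma\ge\kappa/72$. We may assume $\Sigma\le1/4$. Then $\operatorname{dist}(z,U)\ge|z|/2$ for every $z$ orthogonal to all the $f_j$.

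Suppose first that some set $\{j\}\times G$ carries no weight. Then $T_wf_j=0$, while $f_j$ is not orthogonal to $U$. So $\sigma_M=0$ and $U$ contains the range of $T_w$. In particular $U$ contains some vector $k_{i,s}/\sqrt M=f_i+z$, where $|z|^2\ge\kappa(K-1)/M\ge\kappa$. This gives $\delta_i^2\ge\kappa/4$.

Otherwise each $T_wf_j$ is a positive multiple of $f_j+z_j$, with $z_j$ in the span of the $f_\chi$. For at least $M/2$ indices $j$, the set $\{j\}\times G$ contains $N_j\le2N/M\le K/2$ nodes. For these, Parseval's identity gives

$$|z_j|^2\ge\frac\kappa M\Big(\frac K{N_j}-1\Big)\ge\frac\kappa M .$$

Since $T_w\ge\sigma_M^2$ on $U$ and $T_w\le\sigma_M^2$ on $U^\perp$, applying $T_w$ does not increase the angle with $U$. Hence

$$|z_j|/2-\delta_j\le\operatorname{dist}(f_j+z_j,U)\le(1+|z_j|)\delta_j .$$

So $\delta_j\ge|z_j|/(4+2|z_j|)\ge\frac16\sqrt{\kappa/M}$ for these indices, and $\Sigma\ge\kappa/72$. ∎

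## 5. Conclusions and further work

For suitable positive rules, the tail $\tau_M$ in (1) can be replaced by the optimal value $\lambda_{M+1}$, and the Nyström term by an explicit second-order term that needs no spectral gap. Under (D), Corollary 3.2 and Theorem 4.4 identify the number of nodes as $\nu(M,\epsilon)$, up to constants, for $2^{-cM^{1-1/\alpha}}\le\epsilon\le c$. Over the whole range $M^{-1}\le\epsilon\le M^{-1/2}$, this number changes only by a constant factor.

The lower bounds concern the approximant $\Lambda_M$, and the extremal kernels depend on $M$ and on the target accuracy. They do not apply to methods that also use exact integrals of the kernel, such as the Galerkin spaces of [3].

Two questions remain. We have not determined the optimal count for $e_M$ when $\epsilon<2^{-cM^{1-1/\alpha}}$, although Theorem 4.5 settles the corresponding question for $p_M$. Also, the rule of Theorem 3.1 uses the eigenfunctions and has large constants. It would be useful to reach the same order with a practical construction that uses only kernel values.
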